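# Optimal Sample–Time–Memory Trade-offs for Kernel Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard kernel two-sample test detects a maximum mean discrepancy (MMD) of order $n^{-1/2}$, but it stores all $n$ observations. We determine what is possible with less memory, for an arbitrary bounded kernel accessed by evaluation. First, we give a one-pass test that stores $O(S)$ points, makes $O(T)$ kernel evaluations, and detects an MMD of order
$$n^{-1/2}+(nS^2)^{-1/4}+(TS)^{-1/4}+T^{-3/8}.$$
It needs no assumption on dimension, smoothness, or eigenvalue decay. Second, we prove that no adaptive test improves this rate by more than a factor of $(\log n)^{1/4}$, even for the Gaussian kernel. Up to logarithms, $\sqrt n$ stored points are therefore necessary and sufficient for the minimax rate, and the optimal time–memory trade-off is $TS=n^2$ for $\sqrt n\le S\le n^{2/3}$. Third, we extend both bounds to multiple passes and to sequential tests.

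## 1 Introduction

Deciding whether two data streams have the same distribution is a basic step in monitoring and validating models. Given i.i.d. samples $(X_i)_{i=1}^n$ from $\mathbb P$ and $(Y_i)_{i=1}^n$ from $\mathbb Q$, a kernel test does this by estimating
$$\mathrm{MMD}(\mathbb P,\mathbb Q)\triangleq\|\mathbb E\,\mathbf k(X_1,\cdot)-\mathbb E\,\mathbf k(Y_1,\cdot)\|_{\mathcal H},$$
where $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $\mathbf k$ (Gretton et al., 2012). The test uses only kernel values, so it applies equally to vectors, strings, and graphs. Its detection threshold of order $n^{-1/2}$ is minimax optimal (Kim and Schrab, 2026). However, it compares every pair of points, so no point can be discarded.

The usual remedies lose power. The linear-time statistic, which Gretton et al. (2012) proposed for streams, stores $O(1)$ points and detects an MMD of order $n^{-1/4}$. Block tests (Zaremba et al., 2013) store $O(S)$ points and detect $(nS)^{-1/4}$, so they need linear memory to reach the minimax rate. Compression and low-rank methods do better under assumptions on the kernel or the data. This leaves open how many points a kernel test must store in general, and how memory trades against samples and time.

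**Our contributions.** We settle both questions up to a factor of $(\log n)^{1/4}$ in the detection threshold. Define
$$\rho(n,T,S)\triangleq(nS^2)^{-1/4}+(TS)^{-1/4}+T^{-3/8}.\tag{1}$$
The first two terms are the cost of limited memory. The third says that memory beyond $\sqrt T$ does not help.

First, in Sec. 2 we estimate the MMD in one pass with error $O(n^{-1/2}+\rho)$. Second, in Sec. 3 we bound the power of every adaptive test in terms of two parameters of the graph of pairs it evaluates. This gives the matching lower bound. Third, in Sec. 4 we treat multiple passes and sequential testing. Tab. 1 compares the one-pass guarantees.

| Test | Stored points | Kernel evaluations | Detectable MMD |
|---|---|---|---|
| Linear-time | $1$ | $n$ | $n^{-1/4}$ |
| Block | $S$ | $nS$ | $(nS)^{-1/4}$ |
| Quadratic-time | $n$ | $n^2$ | $n^{-1/2}$ |
| **Thm. 1**, $S\le\sqrt n$ | $S$ | $nS$ | $(nS^2)^{-1/4}$ |
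| **Thm. 1**, $\sqrt n\le S\le n^{2/3}$ | $S$ | $n^2/S$ | $n^{-1/2}$ |

*Table 1: **Guarantees valid for every bounded kernel and all distributions**, up to constants.*

**Related work.** Ramdas et al. (2015) analyze the trade-off between time and power within the family of block tests. Faster tests retaining the $n^{-1/2}$ rate have been built from coresets (Domingo-Enrich et al., 2023; Carrell et al., 2025), Nyström approximation (Chatalic et al., 2025), and approximations of particular kernels on $\mathbb R^d$ (Choi and Kim, 2024; Choi et al., 2026). Their savings depend on tail decay, eigenvalue decay, or the form of the kernel. To our knowledge, no published test attains this rate with sublinear memory for every bounded kernel, and no memory lower bound for the problem has been published.

Counting stored examples is standard in online kernel learning (Dekel et al., 2008). Cesa-Bianchi et al. (2015) prove lower bounds on kernel evaluations for supervised learning, and Diakonikolas et al. (2019) study memory limits for testing discrete distributions.

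Our estimator combines the sample-split statistic of Shekhar et al. (2022) with repeated halving (Karnin and Liberty, 2019; Shetty et al., 2022). It relies on the observation of Dwivedi and Mackey (2022, Thm. 1) that thinning to $m$ points preserves each fixed function in $\mathcal H$ to accuracy about $1/m$, in any dimension. The iterative correction in our lower bound is related to the dual certificate constructions of Candès and Tao (2005) and Gross (2011).

**Notation.** Throughout, $\mathbf k$ is measurable, $\mathcal H$ is separable, $\sup_x\mathbf k(x,x)\le1$, and $n\ge2$. The symbols $\lesssim$, $\gtrsim$, $O(\cdot)$, $c$, and $C$ involve only absolute constants. We write $[N]\triangleq\{1,\dots,N\}$, and $\lfloor x\rfloor_2$ is the largest power of two not exceeding $x\ge1$.

## 2 Testing with Bounded Memory

**Definition 1 (Streaming kernel algorithm).** An $(n,T,S,p)$-algorithm scans $X_1,Y_1,\dots,X_n,Y_n$ from left to right at most $p$ times. It has $S$ registers, each holding one point. It may copy the current point into a register. It may also evaluate $\mathbf k$ on the contents of any two registers, at most $T$ times in total. It has no other access to the points. All choices may be randomized and adaptive, and storing and processing real numbers is free.

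Free scalar storage strengthens the lower bound. Thm. 1 also bounds the scalar storage that our one-pass algorithm uses.

Set $h_i\triangleq\frac12(\mathbf k(X_i,\cdot)-\mathbf k(Y_i,\cdot))$ and $\mu\triangleq\mathbb Eh_1$. Then $\|h_i\|\le1$ and $\mathrm{MMD}(\mathbb P,\mathbb Q)=2\|\mu\|$. Storing $h_i$ takes two registers, and computing $\langle h_i,h_j\rangle$ takes four evaluations.

Alg. 1 uses a streaming routine THIN, detailed in App. A, which repeatedly halves its input. The quality of a halving step is measured by a parameter $\kappa$. We may take $\kappa=2$, or $\kappa=O(\log 2m)$ with a cheaper halving step.

> **Algorithm 1: Thinned cross estimator**
>
> **Input:** powers of two $m\le M\le L$ and a number of epochs $R$.
>
> In each epoch:
> 1. THIN the next $L$ vectors $h_i$ to $m$ survivors and store them. Call their average $\hat\mu_1$.
> 2. Set $U=0$ and THIN the next $L$ vectors to $M$ survivors. As each survivor $h$ emerges, add $\langle\hat\mu_1,h\rangle/M$ to $U$ and discard $h$.
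>
> **Return** $\widehat{\mathrm{MMD}}\triangleq2\sqrt{\max(\bar U,0)}$, where $\bar U$ is the average of $U$ over the epochs.

### 2.1 Variance guarantee for one epoch

The stored summary can be a poor approximation in norm, since $\|\hat\mu_1-\mu\|$ may be of order $m^{-1/2}$. But Alg. 1 uses it only in an inner product with an independent vector. In any fixed direction, the thinning error is only of order $\sqrt\kappa/m$. This leads to the following result, proved in App. B.

**Proposition 1 (Variance of one epoch).** If $\kappa L^2\le m^2M$, then an epoch stores $O(m)$ points, makes $O(mM)$ kernel evaluations, and satisfies
$$\mathbb EU=\|\mu\|^2,\qquad\operatorname{Var}(U)\lesssim L^{-2}+\|\mu\|^2/L.$$

This is the order of the worst-case variance of the complete U-statistic on $L$ points. Thus $O(m)$ registers can do the work of a block of size $m^2/\kappa$.

### 2.2 Estimation and testing guarantees

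Optimizing the parameters gives our first main result, proved in App. C.

**Theorem 1 (One-pass upper bound).** For all positive integers $T,S$, Alg. 1 can be tuned to read at most $n$ pairs in one pass, store $O(S)$ points, make $O(T)$ kernel evaluations, and satisfy
$$\Big(\mathbb E\big[(\widehat{\mathrm{MMD}}-\mathrm{MMD}(\mathbb P,\mathbb Q))^2\big]\Big)^{1/2}\lesssim n^{-1/2}+\rho(n,T,S)\tag{2}$$
for all $\mathbf k,\mathbb P,\mathbb Q$. This version stores $O(S^2)$ scalars. A second version stores $O(S)$ scalars, uses $O(T)$ arithmetic operations, and satisfies (2) with $\rho$ multiplied by $(\log 2S)^{1/4}$.

Let $e$ denote the bound in (2), including its constant. By Markov's inequality, rejecting when $\widehat{\mathrm{MMD}}>e/\sqrt\delta$ gives a test of level $\delta$. Its power is at least $1-\delta$ whenever $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge2e/\sqrt\delta$.

**Remark 1 (Other kernel discrepancies).** The proof uses only that the $h_i$ are i.i.d. vectors in the unit ball of a Hilbert space. It therefore covers the kernel Stein discrepancy with a bounded Stein kernel. It also covers the square root of the Hilbert–Schmidt independence criterion. For feature maps $\phi,\phi'$ of norm at most one and independent observations $(X,Y),(X',Y')$, the vector $\frac14(\phi(X)-\phi(X'))\otimes(\phi'(Y)-\phi'(Y'))$ has mean equal to half the cross-covariance operator.

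## 3 Lower Bounds for Adaptive Tests

In this section, $\mathbf k(x,y)=\exp(-\|x-y\|_2^2/2)$ on the unit sphere of $\mathbb R^d$, with $d=\infty$ allowed. A test *detects $\varepsilon$* if it errs with probability at most $1/3$ whenever $\mathbb P=\mathbb Q$ and whenever $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge\varepsilon$.

### 3.1 A lower bound in terms of the query graph

**Definition 2 (Query graph).** The query graph of a run has the sample points as vertices, with an edge for each pair of distinct points on which $\mathbf k$ is evaluated. A graph is *$(T,D)$-sparse* if it has at most $T$ edges and can be oriented with all out-degrees at most $D$.

In-degrees are unrestricted, so one point may be compared with the whole stream. Our second main result is proved in App. D.

**Theorem 2 (Query graph lower bound).** Let $1\le D\le T$ be integers and let $d\ge CT^2$. Consider a randomized adaptive test that accesses its samples, however many, only through kernel evaluations. If its query graph is always $(T,D)$-sparse and it detects $\varepsilon$, then
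$$\varepsilon\gtrsim\big(TD\log(4T)\big)^{-1/4}.$$

The hard instance hides a shift of order $\varepsilon^2$ among inner products of Gaussian vectors in about $D$ dimensions. These inner products are strongly dependent, and the test can adapt to that dependence.

We handle adaptivity by moving the vectors after the run, so that the same answers become consistent with either hypothesis. Mean-zero moves are cheap in relative entropy, but their second-order effect has a nonzero mean. That mean is a Gram matrix. Grothendieck's inequality lets us cancel it with a random correction that is usually zero and is short to describe.

### 3.2 Consequences of Thm. 2

Limited memory forces the query graph to be sparse. App. F uses this to deduce the following bound.

**Theorem 3 (Streaming lower bound).** Let $d\ge Cn^4$. If an $(n,T,S,p)$-algorithm detects $\varepsilon$, then
$$\varepsilon\gtrsim n^{-1/2}+\frac{\rho(n,T,pS)}{(\log n)^{1/4}}.$$

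The same bound holds for root mean squared estimation error, since an estimator yields a test. For constant $S$ and $p$, it shows that the linear-time statistic is optimal up to the logarithm. Tab. 2 gives the resources needed for the minimax rate.

| | Memory $S$ | Product $TS$ | Evaluations $T$ |
|---|---|---|---|
| Jointly sufficient (Thm. 1) | $\sqrt n$ | $n^2$ | $n^{4/3}$ |
| Each necessary (Thm. 3) | $\sqrt{n/\log n}$ | $n^2/\log n$ | $n^{4/3}/(\log n)^{2/3}$ |

*Table 2: **Resources for detecting an MMD of order $n^{-1/2}$ in one pass**, up to constants.*

## 4 Multiple Passes and Sequential Tests

Both results below are proved in App. G. The first shows that the dependence on $p$ in Thm. 3 is correct. It uses the free scalar storage of Def. 1.

**Corollary 1 (Multiple passes).** Root mean squared error $O(n^{-1/2}+\rho(n,T,pS))$ is achievable for every bounded kernel with $O(p)$ passes, $O(S)$ registers, and $O(T)$ evaluations.

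A sequential test reads an infinite stream once and may stop at any time to reject. It has level $\delta$ if, when $\mathbb P=\mathbb Q$, it ever rejects with probability at most $\delta$.

**Corollary 2 (Sequential testing).** For every $S$ and $\delta\in(0,1/3]$, there is a level-$\delta$ sequential test with $O(S)$ registers and the following property. For every $\varepsilon\in(0,1]$, if $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge\varepsilon$, then its expected stopping time is
$$O\Big(\big(\varepsilon^{-2}+\varepsilon^{-4}S^{-2}\big)\log\tfrac{\log(4/\varepsilon)}{\delta}\Big).$$
Conversely, take the kernel of Sec. 3 with $d=\infty$. Every level-$\delta$ sequential test with $S$ registers has worst-case expected stopping time $\gtrsim\varepsilon^{-2}+\varepsilon^{-4}S^{-2}/\log(4/\varepsilon)$ over these alternatives.

## 5 Discussion and Conclusions

We have characterized the samples, kernel evaluations, stored points, and passes needed for MMD testing, up to a factor of $(\log n)^{1/4}$ in the detection threshold. We do not know whether that factor can be removed.

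The lower bound is a worst-case statement about algorithms that access points through the kernel, and its hard instances are high-dimensional. It does not rule out further savings from eigenvalue decay, or from explicit coordinates as used by random features.

## Appendix

### A Details of HALVE and THIN

**Lemma 1 (Balanced signs).** Let $v_1,\dots,v_\ell$ lie in the unit ball of $\mathcal H$. Using only their inner products, one can draw mean-zero signs $\eta_i\in\{\pm1\}$ such that $w=\sum_i\eta_iv_i$ satisfies
$$\mathbb E\|w\|^2\le2\ell,\qquad\mathbb E\langle w,f\rangle^2\le\kappa\|f\|^2\quad\text{for all }f\in\mathcal H.$$
This is possible (a) with $\kappa=2$ and $O(\ell^2)$ scalars, or (b) with $\kappa=24\log(2\ell)+1$, $O(\ell)$ scalars, and $O(\ell^2)$ operations.

*Proof.* (a) Let $K$ be the Gram matrix of the $v_i$. We use the Gram–Schmidt walk design with robustness parameter $1/2$ (Bansal et al., 2018; Harshaw et al., 2024). Harshaw et al. prove that it yields $\mathbb E\eta=0$ and $\operatorname{Cov}(\eta)\preceq2(I+K)^{-1}$. Let $V$ map the $i$th basis vector to $v_i$. Then $\operatorname{Cov}(w)\preceq2V(I+V^*V)^{-1}V^*$, which has operator norm at most $2$ and trace at most $2\ell$.

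(b) This is the argument behind the self-balancing walk and kernel halving (Alweiss et al., 2021; Dwivedi and Mackey, 2021). Put $a=6\log(2\ell)$, $w_i=\sum_{j\le i}\eta_jv_j$, and $\theta_i=\langle w_{i-1},v_i\rangle/a$. Draw $\eta_i$ with conditional mean equal to $-\theta_i$ clipped to $[-1,1]$.

The law of $\eta$ is invariant under a global sign change, so $\mathbb E\eta=0$. The conditional mean of $\eta_i\langle w_{i-1},v_i\rangle$ is nonpositive, so $\mathbb E\|w\|^2\le\ell$.

Let $\mathcal E_i=\{\max_{j\le i}|\theta_j|\le1\}$ and $f'=f-\langle v_i,f\rangle v_i/a$. Hoeffding's lemma gives
$$\mathbb E[e^{\langle w_i,f\rangle}\mathbf 1_{\mathcal E_i}]\le e^{\langle v_i,f\rangle^2/2}\,\mathbb E[e^{\langle w_{i-1},f'\rangle}\mathbf 1_{\mathcal E_{i-1}}].$$
Since $a\|f'\|^2+\langle v_i,f\rangle^2\le a\|f\|^2$, induction bounds the left side by $e^{a\|f\|^2/2}$. For $\|f\|\le1$, it follows that
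$$\Pr(|\langle w_i,f\rangle|>s,\ \mathcal E_i)\le2e^{-s^2/(2a)}.$$
Taking $f=v_{i+1}$ and $s=a$ gives $\Pr(\mathcal E_\ell^c)\le2\ell e^{-a/2}\le\ell^{-2}$. Integrating the tail on $\mathcal E_\ell$ and using $\|w\|\le\ell$ elsewhere gives $\mathbb E\langle w,f\rangle^2\le4a+1$. ∎

We only apply the lemma with $\ell\le m$. We fix $\kappa$ to be the smallest power of two at least the stated value for $\ell=m$.

**HALVE.** Given a block $g_1,\dots,g_{2\ell}$, apply Lem. 1 to $v_i=(g_{2i-1}-g_{2i})/2$. Keep $g_{2i-1}$ if $\eta_i=1$, and keep $g_{2i}$ otherwise. The kept vector is the midpoint of its pair plus $\eta_iv_i$.

**THIN.** To reduce $L$ vectors to $m'\in\{m,M\}$, pass them through levels $r=L,L/2,\dots,2m'$. Level $r$ receives $r$ vectors in total. Its buffer has length
$$\ell_r\triangleq\lfloor2t_r/r\rfloor_2,\qquad t_r\triangleq m^{3/2}r^{1/2}\min(1,M/r).$$
When the buffer fills, the level calls HALVE with fresh randomness, feeds the survivors in order to the next level, and empties the buffer.

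Suppose $\kappa L^2\le m^2M$. The ratio $t_r/r$ decreases in $r$, is at most $m$, and satisfies $t_L/L\ge\sqrt{L/m}\ge1$. Hence $2\le\ell_r\le2m\le r$, so $\ell_r$ divides $r$. Moreover,
$$t_r\le r\ell_r\le2t_r.\tag{3}$$

### B Proof of Prop. 1: Variance of one epoch

**Resources.** The buffers hold at most $\sum_{r>m}\ell_r\le\sum_{r>m}2m^{3/2}r^{-1/2}\lesssim m$ vectors, where $r$ ranges over powers of two. Level $r$ makes $O(r\ell_r)$ evaluations, and $\sum_rt_r\lesssim m^{3/2}M^{1/2}\le mM$. Step 2 makes a further $O(mM)$ evaluations.

**Error of one level.** Let $e_r$ be the average of the outputs of level $r$ minus the average of its inputs. Then $e_r=\frac2r\sum_i\eta_iv_i$, summed over all $r/2$ pairs.

Given the data and the earlier levels, the $r/\ell_r$ blocks are independent and $e_r$ has mean zero. By Lem. 1 and (3), its covariance $\Sigma_r$ satisfies
$$\|\Sigma_r\|_{\rm op}\le\frac{4\kappa}{t_r},\qquad\operatorname{tr}\Sigma_r\le\frac4r,\qquad\|\Sigma_r\|_{\rm HS}\le4\sqrt{\frac\kappa{rt_r}}.$$
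The last bound uses $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. The average of the $L$ inputs has mean $\mu$ and covariance $\Sigma_0$ with trace at most $1/L$.

**Combining levels.** Let $\hat\mu_2$ be the average of the survivors in step 2. The level errors are martingale differences, so $\hat\mu_1$ and $\hat\mu_2$ both have mean $\mu$. Their covariances are $\Sigma+\Sigma'$ and $\Sigma$ respectively, where
$$\Sigma=\Sigma_0+\sum_{M<r\le L}\Sigma_r,\qquad\Sigma'=\sum_{m<r\le M}\Sigma_r.$$
For $r>M$ we have $rt_r\ge m^2M\sqrt{r/M}$. Summing geometric series and using $\kappa L^2\le m^2M$ gives
$$\operatorname{tr}\Sigma\lesssim\frac1M,\qquad\|\Sigma\|_{\rm HS}\lesssim\frac1L+\sqrt{\frac\kappa{m^2M}}\lesssim\frac1L,\qquad\|\Sigma'\|_{\rm op}\lesssim\frac\kappa{m^2}\le\frac M{L^2}\le\frac1L.$$
The two factors of $U=\langle\hat\mu_1,\hat\mu_2\rangle$ are independent. Hence $\mathbb EU=\|\mu\|^2$ and
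$$\operatorname{Var}(U)=\langle\mu,(2\Sigma+\Sigma')\mu\rangle+\|\Sigma\|_{\rm HS}^2+\operatorname{tr}(\Sigma'\Sigma)\lesssim\frac{\|\mu\|^2}L+\frac1{L^2}.\qquad∎$$

### C Proof of Thm. 1: One-pass upper bound

**Error after $R$ epochs.** Put $\lambda=(RL^2)^{-1/4}$. Since $1/(RL)\le\lambda^2$, Prop. 1 gives $\operatorname{Var}(\bar U)\lesssim\lambda^4+\lambda^2\|\mu\|^2$. Also,
$$\Big(\sqrt{\max(\bar U,0)}-\|\mu\|\Big)^2\le\min\Big\{\big|\bar U-\|\mu\|^2\big|,\ \frac{(\bar U-\|\mu\|^2)^2}{\|\mu\|^2}\Big\}.$$
Use the first bound if $\|\mu\|\le\lambda$ and the second otherwise. In both cases the root mean squared error is $O(\lambda)$. It remains to achieve
$$RL^2\gtrsim\Lambda\triangleq\min\{n^2,\ nS^2/\kappa,\ TS/\kappa,\ T^{3/2}/\kappa\}.$$

**Parameters.** Let $m=\lfloor\min(S,\sqrt T,n/2)\rfloor_2$.

If $m<\kappa$, then one of $S,T,n$ is bounded by an absolute constant. In that case use $m=M=L=1$ and $R=\min(\lfloor n/2\rfloor,T)$. No halving occurs, the conclusion of Prop. 1 is immediate, and $R\gtrsim\Lambda$.

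Otherwise, set
$$L=\Big\lfloor\min\Big(\frac n2,\frac{m^2}\kappa,\sqrt{\frac{Tm}\kappa}\Big)\Big\rfloor_2,\quad M=\max\Big(m,\frac{\kappa L^2}{m^2}\Big),\quad R=\Big\lfloor\min\Big(\frac n{2L},\frac T{mM}\Big)\Big\rfloor.$$
Since $\kappa\le m\le\min(\sqrt T,n/2)$, we have $m\le M\le L$, $\kappa L^2\le m^2M$, and $mM\le T$. Thus $R\ge1$, Prop. 1 applies, and the resource bounds hold.

Let $\Lambda'=\min(n^2,nm^2/\kappa,Tm/\kappa)$. By construction,
$$RL^2\gtrsim\min\{nL,\ TL^2/m^2,\ Tm/\kappa\}.$$
Here $nL\gtrsim\Lambda'$, because $n\sqrt{Tm/\kappa}\ge\min(n^2,Tm/\kappa)$. Also,
$$\frac{TL^2}{m^2}\gtrsim\min\Big(\frac{Tn^2}{m^2},\frac{Tm^2}{\kappa^2},\frac{T^2}{m\kappa}\Big)\ge\min\Big(n^2,\frac{Tm}\kappa\Big).$$
So $RL^2\gtrsim\Lambda'$. Finally, $\Lambda'\gtrsim\Lambda$ whichever term defines $m$:

- If it is $S$, this is immediate.
- If it is $\sqrt T$, then both $nm^2$ and $Tm$ are $\gtrsim T^{3/2}$.
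- If it is $n/2$, then both $nm^2/\kappa$ and $Tm/\kappa$ are $\gtrsim n^2$.

The two parts of Lem. 1 give the two versions of the theorem. ∎

### D Proof of Thm. 2: Query graph lower bound

The test touches at most $2T$ points. Numbering the points of each sample in the order they are first touched, we may assume that there are $N=4T$ points. They have fixed signs $s_u=+1$ for $\mathbb P$ and $s_u=-1$ for $\mathbb Q$. Diagonal queries always return $1$ and can be ignored.

We bound the success probability under a prior, so we may fix the test's random seed. We also extend the test to arbitrary answers, making it halt before any query that would violate $(T,D)$-sparsity.

Set
$$\vartheta=\tfrac1{100},\quad B=100N^2,\quad J=\lceil\log_2B\rceil,\quad b=\lceil C_0D\log N\rceil,\quad\tau=\frac{c_0}{\sqrt{TD\log N}},$$
where $C_0$ is sufficiently large and $c_0$ is then sufficiently small. Since $D\le T$, we may assume $\tau D\le\vartheta/16$.

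#### D.1 The hard instance

Draw a symmetric $B\times B$ matrix $\Gamma$ with zero diagonal and independent $\mathcal N(0,B^{-4})$ entries above the diagonal. If $I+\Gamma\succeq0$, let $g_1,\dots,g_B\in\mathbb R^B$ be unit vectors with this Gram matrix. Otherwise let them be the standard basis $e_1,\dots,e_B$.

Given $\Gamma$ and $t\in[0,1]$, generate a point with sign $s$ as follows. Draw a uniform label $\ell\in[B]$ and independent $\psi^j,w^j\sim\mathcal N(0,I_b/b)$ for $j\in[J]$. Put $z^j=\psi^j+w^j$ and $f=((2^{-j/2}z^j)_{j\le J},g_\ell)$, replacing $f$ by $0$ if $\|f\|_2>2$. Output the unit vector
$$x=\tfrac13\Big(f,\ \sqrt{9-t-\|f\|_2^2}\;e_\ell,\ s\sqrt t\Big).$$
Its dimension is $Jb+2B+1=O(T^2)$. Let $\mathbb P$ and $\mathbb Q$ be its laws for $s=1$ and $s=-1$.

If $t=0$, then $\mathbb P=\mathbb Q$. In general, their means are at distance $\frac23\sqrt t$. On the sphere, $\mathbf k(x,y)=e^{-1}\sum_{i\ge0}\langle x,y\rangle^i/i!$, and every summand is a kernel. Keeping only $i=1$ gives $\mathrm{MMD}^2(\mathbb P,\mathbb Q)\ge4t/(9e)$.

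Let $\beta$ be a uniform sign and set $t=(1+\beta)\tau$. When $\beta=1$, the MMD is at least $\sqrt\tau/2$. It suffices to show that the test identifies $\beta$ with probability less than $2/3$.

#### D.2 An ideal experiment

Let $\Psi^j,W^j,Z^j\in\mathbb R^{N\times b}$ have rows $\psi_u^j,w_u^j,z_u^j$. Let $(\xi_{uv})_{u<v}$ be independent $\mathcal N(0,B^{-4})$ variables. Collect all entries of $\Psi^j$, $W^j$, and $\xi$, each divided by its standard deviation, into a standard Gaussian vector $\zeta$ with density $\gamma$. Define
$$G_{uv}(\zeta)\triangleq\sum_{j=1}^J2^{-j}\langle z_u^j,z_v^j\rangle+\xi_{uv}.$$
In the *ideal experiment*, the query $\{u,v\}$ returns $G_{uv}(\zeta)+(1+\beta)\tau s_us_v$.

We use the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008). Let $\Phi\in\mathbb R^{b\times2N}$ have independent $\mathcal N(0,1/b)$ entries, with $b\ge CD\log N$. Then, with probability at least $1-2e^{-cb}$, every set of at most $3D$ columns has Gram matrix within $\vartheta/2$ of the identity in operator norm.

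Let $\mathcal R$ be the event that this holds for $\Phi=[(\Psi^j)^\top\ (W^j)^\top]$ for every $j$. For large $C_0$, $\Pr(\mathcal R)\ge0.999$. On $\mathcal R$, all $\|z_u^j\|_2^2\le3$, so no vector $f$ is replaced by zero.

The labels are distinct except with probability $0.005$. Also $I+\Gamma\succeq0$ except with probability $B^{-2}$, by Markov's inequality applied to $\|\Gamma\|_F^2$. On these events, taking $\xi_{uv}=\Gamma_{\ell_u\ell_v}$ gives
$$9\langle x_u,x_v\rangle=G_{uv}(\zeta)+(1+\beta)\tau s_us_v.$$
Kernel values are a fixed invertible function of these numbers. Hence the real and ideal success probabilities differ by at most $0.01$.

#### D.3 Moving the noise

A *message* is an array $\sigma=(\sigma_u^j)_{j\in[J],u\in[N]}$. Each entry is either blank or a triple $(d_u,\chi_u,\chi_u')\in[D]\times\{\pm1\}^2$. Let $|\sigma|$ be the number of non-blank entries.

For $u<v$ with both $\sigma_u^j$ and $\sigma_v^j$ non-blank, define
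$$\hat H^j_{uv}(\sigma)\triangleq\frac{\vartheta^2}{2^{j+2}D}\cdot\frac{\sqrt{d_ud_v}}{\min(d_u,d_v)}\,\chi_u\chi_v'.\tag{4}$$
Set $\hat H^j_{uv}=0$ otherwise, extend symmetrically, and put $\hat H=\sum_j\hat H^j$. The matrix $\hat H$ depends on the message alone.

The following key result is proved in App. E.

**Proposition 2 (Mean-zero correction).** For each $(T,D)$-sparse edge set $E$ and each $\zeta\in\mathcal R$, there are a law $q(\cdot\mid\zeta,E)$ on messages and shifts $\Theta(\zeta,E,\beta,\sigma)$, both Borel in $\zeta$, with the properties below. Here $\bar{\mathbb E}$ averages over a uniform sign $\beta$ and an independent $\sigma\sim q$, with $\zeta$ and $E$ fixed.

- **(a)** For all $\{u,v\}\in E$, $\ G_{uv}(\zeta+\Theta)=G_{uv}(\zeta)-\beta\tau s_us_v+\hat H_{uv}(\sigma)$.
- **(b)** $\bar{\mathbb E}\Theta=0$ and $\bar{\mathbb E}\|\Theta\|_2^2\lesssim\tau^2Tb$.
- **(c)** $\bar{\mathbb E}|\sigma|\lesssim\tau^2TD$.
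- **(d)** For fixed $(E,\beta,\sigma)$, the map $\zeta\mapsto\zeta+\Theta$ is injective on $\mathcal R$ and preserves Lebesgue measure.

#### D.4 Bounding the success probability

Draw $\zeta$ from $\gamma$ conditioned on $\mathcal R$. Run the test on the answers $G_{uv}(\zeta)+\tau s_us_v$, which lie halfway between the two hypotheses. Call this the *reference run*, and let $E(\zeta)$ be its edge set.

Next draw a uniform sign $\beta$ independently of $\zeta$, and draw $\sigma\sim q(\cdot\mid\zeta,E(\zeta))$. Put $\zeta'=\zeta+\Theta(\zeta,E(\zeta),\beta,\sigma)$, and let $\nu_1$ be the law of $(\zeta',\beta,\sigma)$.

Any triple $(\zeta',\beta,\sigma)$ defines answers
$$G_{uv}(\zeta')+(1+\beta)\tau s_us_v-\hat H_{uv}(\sigma)\tag{5}$$
for all pairs. Let $\mathcal S$ be the set of triples for which the test, run on (5), outputs $\beta$.

By (a), the answers (5) agree with the reference answers on $E(\zeta)$. The test is deterministic, so it repeats the reference run. This has two consequences.

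First, its output depends only on $\zeta$, which is independent of $\beta$. Therefore $\nu_1(\mathcal S)=1/2$.

Second, $(\zeta',\beta,\sigma)$ determines $E(\zeta)$. For fixed $(\beta,\sigma)$, the finitely many sets $\{\zeta\in\mathcal R:E(\zeta)=E\}$ thus have disjoint images. By (d), the whole map $\zeta\mapsto\zeta'$ is injective and preserves Lebesgue measure. Hence the density of $\nu_1$ at the image $(\zeta',\beta,\sigma)$ is
$$\frac{\gamma(\zeta)}{\Pr(\mathcal R)}\cdot\frac12\cdot q(\sigma\mid\zeta,E(\zeta)).$$

Let $\pi$ be the law on messages whose entries are independent, each blank with probability $1-1/(1000JN)$ and otherwise uniform over the $4D$ triples. Then
$$\log(1/\pi(\sigma))\le0.002+|\sigma|\log(4000JND).$$
Let $\nu_0$ be the product of $\gamma$, the uniform law on signs, and $\pi$. Since $q\le1$,
$$\mathrm{KL}(\nu_1\|\nu_0)\le\log\frac1{\Pr(\mathcal R)}+\mathbb E\Big[\langle\zeta,\Theta\rangle+\tfrac12\|\Theta\|_2^2\Big]+\mathbb E\log\frac1{\pi(\sigma)}.$$
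The term $\mathbb E\langle\zeta,\Theta\rangle$ vanishes by (b). By (b) and (c), for small $c_0$,
$$\mathrm{KL}(\nu_1\|\nu_0)\le0.004+C\tau^2TD\log N\le0.005.$$
Pinsker's inequality gives $\nu_0(\mathcal S)\le0.55$.

Under $\nu_0$, the message is entirely blank with probability at least $0.999$, independently of $(\zeta',\beta)$. In that case (5) is the ideal experiment. The ideal success probability is therefore at most $0.551$, and the real one is at most $0.561<2/3$. ∎

### E Proof of Prop. 2: Mean-zero correction

We correct the answers in $J$ rounds. Round $j$ moves $W^j$ and passes a smaller error to the next round. The variables $\xi$ absorb the final error.

#### E.1 Three preliminary facts

**Orientation.** Put $d_u=\min(\deg_E(u),D)$, so that $\sum_ud_u\le2T$. Start from an orientation with out-degrees at most $D$. Redirect each edge with $d_u<d_v$ from $u$ to $v$. Then
$$u\to v\ \text{ implies }\ d_u\le d_v,\qquad\text{and }u\text{ has at most }d_u\text{ out-edges}.\tag{6}$$
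Indeed, if $d_u<D$, then $d_u$ is the full degree of $u$. If $d_u=D$, then $u$ gained no out-edge.

**A norm for nearly sparse vectors.** For $x\in\mathbb R^N$, define $\|x\|_\diamond=\|x\|_2+\|x\|_1/\sqrt D$. If $x$ is $D$-sparse, then $\|x\|_\diamond\le2\|x\|_2$.

Any $x$ is a sum of $D$-sparse vectors whose Euclidean norms total at most $\|x\|_\diamond$. To see this, sort the entries by decreasing magnitude and cut them into groups of $D$. Each group after the first has Euclidean norm at most $D^{-1/2}$ times the $\ell_1$ norm of the preceding group.

Let $F^j=\Psi^j(Z^j)^\top-I$. On $\mathcal R$, any $D$-sparse $x,y$ satisfy
$$\|(\Psi^j)^\top x\|_2\le\sqrt2\|x\|_2,\qquad|x^\top F^jy|\le\vartheta\|x\|_2\|y\|_2.$$
The second bound applies restricted isometry to $(x,0)$ and $(y,y)$, whose joint support has size at most $3D$. By the decomposition above, both bounds extend to all $x$ with $\|x\|_\diamond$ in place of $\|x\|_2$.

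Write $(F^j)^\top x=x^\sharp+x^\flat$, where $x^\sharp$ keeps the $D$ entries of largest magnitude, with ties broken by index. Then $\|x^\sharp\|_2\le\vartheta\|x\|_\diamond$. We conclude that
$$\|(\Psi^j)^\top x\|_2\le\sqrt2\|x\|_\diamond,\qquad\|x^\sharp\|_\diamond\le2\vartheta\|x\|_\diamond,\qquad\|x^\flat\|_\infty\le\frac{\vartheta\|x\|_\diamond}{\sqrt D}.\tag{7}$$

**Grothendieck's inequality.** The real Grothendieck constant is less than $2$ (Krivine, 1979). In dual form, this gives the following. For any $y_1,\dots,y_N$ in the unit ball of a real Hilbert space, there are random signs $(\chi_u,\chi_u')_{u\le N}$ with
$$\mathbb E[\chi_u\chi_v']=\tfrac12\langle y_u,y_v\rangle\quad\text{for all }u,v.\tag{8}$$
The laws satisfying (8) form a polytope. We choose its point of least Euclidean norm, which is a Borel function of the Gram matrix.

#### E.2 The recursion

For a matrix $A\in\mathbb R^{N\times N}$, write $A_u$ for its $u$th row and $[A]_{uv}=A_{uv}+A_{vu}$. Put $\tau_j=8\tau4^{-j}$ and $r_j=\vartheta2^{-j}$. We construct random matrices $A^1,\dots,A^{J+1}$ such that, for every $u$,
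$$\bar{\mathbb E}A^j=0,\qquad\bar{\mathbb E}\|A_u^j\|_\diamond^2\le\tau_j^2d_u,\qquad\|A_u^j\|_\diamond\le r_j/\sqrt D\ \text{ almost surely}.\tag{9}$$

Start with $A^1_{uv}=-\beta\tau s_us_v\mathbf 1\{u\to v\}$. By (6), $\|A^1_u\|_\diamond\le2\tau\sqrt{d_u}$. Since $\tau D\le\vartheta/16$, (9) holds for $j=1$. Suppose now that it holds for $j$.

**Step 1: Move $W^j$.** Put $V_u^j=(\Psi^j)^\top A_u^j$ and add $2^jV_u^j$ to $w_u^j$. This changes $2^{-j}\langle z_u^j,z_v^j\rangle$ by exactly
$$[A^j]_{uv}+[A^jF^j]_{uv}+H^j_{uv},\qquad H^j_{uv}\triangleq2^j\langle V_u^j,V_v^j\rangle.\tag{10}$$

**Step 2: Match the mean of $H^j$.** By (7) and (9), the random vectors $y_u=V_u^j/(\tau_j\sqrt{2d_u})$ lie in the unit ball for the inner product $\bar{\mathbb E}\langle\cdot,\cdot\rangle$. We set $y_u=0$ when $d_u=0$.

Draw signs satisfying (8) and an independent uniform $\omega\in[0,1]$, both independently of $\beta$ and of earlier rounds. Put
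$$\lambda_j\triangleq4^{j+2}\tau_j^2D/\vartheta^2=1024\cdot4^{-j}\tau^2D/\vartheta^2.$$
Since $\tau D\le\vartheta/16$, we have $\lambda_jD\le1$. Set $\sigma_u^j=(d_u,\chi_u,\chi_u')$ if $\omega<\lambda_jd_u$, and leave it blank otherwise.

For an edge $u\to v$, both entries are non-blank with probability $\lambda_jd_u$. Using (4), (8), and $d_u\le d_v\le D$, we obtain
$$\bar{\mathbb E}\hat H^j_{uv}=\bar{\mathbb E}H^j_{uv},\qquad\bar{\mathbb E}(\hat H^j_{uv})^2\le\vartheta^2\tau_j^2,\qquad|\hat H^j_{uv}|\le\frac{\vartheta r_j}{\sqrt{Dd_u}}.\tag{11}$$

**Step 3: Pass on the error.** Split row $u$ of $A^jF^j$ as $x_u^\sharp+x_u^\flat$, as in (7). For $u\to v$, put
$$c_{uv}=\hat H^j_{uv}-H^j_{uv}-(x_u^\flat)_v-(x_v^\flat)_u.$$
Define
$$\tilde A_u=-x_u^\sharp+\sum_{v:\,u\to v}c_{uv}e_v,\qquad A^{j+1}=\tilde A-\bar{\mathbb E}\tilde A.$$
On each edge, $[\tilde A]_{uv}=\hat H^j_{uv}-H^j_{uv}-[A^jF^j]_{uv}$. This has mean zero by (9) and (11), because $F^j$ is fixed under $\bar{\mathbb E}$. Centering therefore leaves it unchanged:
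$$[A^{j+1}]_{uv}=\hat H^j_{uv}-H^j_{uv}-[A^jF^j]_{uv}\qquad\text{for }\{u,v\}\in E.\tag{12}$$

**Step 4: Verify (9) for $j+1$.** Write $a_u=\|A_u^j\|_\diamond$. By (7) and (9),
$$|H^j_{uv}|\le2^{j+1}a_ua_v\le\frac{2\vartheta a_v}{\sqrt D},\qquad|(x_u^\flat)_v|+|(x_v^\flat)_u|\le\frac{\vartheta(a_u+a_v)}{\sqrt D}.$$
Combining these bounds with (9) and (11) gives, for $u\to v$,
$$(\bar{\mathbb E}c_{uv}^2)^{1/2}\le5\vartheta\tau_j,\qquad|c_{uv}|\le\frac{5\vartheta r_j}{\sqrt{Dd_u}}.$$
The sum defining $\tilde A_u$ has at most $d_u\le D$ terms. Hence $\|\tilde A_u\|_\diamond\le2\vartheta a_u+2(\sum_{v:u\to v}c_{uv}^2)^{1/2}$, and so
$$(\bar{\mathbb E}\|\tilde A_u\|_\diamond^2)^{1/2}\le12\vartheta\tau_j\sqrt{d_u},\qquad\|\tilde A_u\|_\diamond\le12\vartheta r_j/\sqrt D.$$
Centering at most doubles each bound. Since $24\vartheta\le1/4$, (9) holds for $j+1$.

After round $J$, add $[A^{J+1}]_{uv}$ to $\xi_{uv}$ for each edge of $E$. Let $\Theta$ be the total shift in the coordinates of $\zeta$, and let $q$ be the law of $\sigma$. The same formulas define $\Theta$ for messages outside the support of $q$.

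#### E.3 Verifying the four properties

**(a)** By (10) and (12), round $j$ changes $G_{uv}$ on an edge by $[A^j]_{uv}-[A^{j+1}]_{uv}+\hat H^j_{uv}$. These terms telescope. After the shift of $\xi$, the total is $[A^1]_{uv}+\hat H_{uv}=-\beta\tau s_us_v+\hat H_{uv}$.

**(b)** The shift is linear in the matrices $A^j$, so it has mean zero. By (7), (9), and $\sum_ud_u\le2T$,
$$\bar{\mathbb E}\|\Theta\|_2^2\le b\sum_{j=1}^J4^j\cdot4T\tau_j^2+B^4\cdot4T\tau_{J+1}^2\le86\,b\tau^2T+16\,\tau^2T,$$
where we used $16^J\ge B^4$.

**(c)** We have $\bar{\mathbb E}|\sigma|=\sum_{j,u}\lambda_jd_u\le2T\sum_j\lambda_j\lesssim\tau^2TD$.

**(d)** Fix $(E,\beta,\sigma)$. The matrices $\Psi^1,\dots,\Psi^J$ are never moved. By induction, both $A^j$ and the law of $\sigma^j$ depend on $\zeta$ only through these matrices and $W^1,\dots,W^{j-1}$.

Thus, in the order $(\Psi^j)_j,W^1,\dots,W^J,\xi$, each block is translated by a Borel function of the preceding blocks. Extend that function by zero where the preceding blocks are incompatible with $\mathcal R$. The resulting triangular map is a bijection, and it preserves Lebesgue measure by Fubini's theorem. ∎

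### F Proof of Thm. 3: Streaming lower bound

Call each time the scan reaches a point a *visit*. When two distinct points are compared, their registers were filled at different visits. Orient the edge away from the point whose visit was later. The other point was already in a register when that visit began. Each point is visited at most $p$ times, so all out-degrees are at most $pS$.

The query graph therefore has at most $T'=\min(T,2npS,2n^2)$ edges.

It also has an orientation with out-degrees at most $\sqrt{2T'}$: direct each edge toward an endpoint of larger or equal degree. A vertex with $o$ out-edges then has $o$ neighbors of degree at least $o$, so $o^2\le2T'$.

Apply Thm. 2 with $T'$ and $D=\min(pS,\lfloor\sqrt{2T'}\rfloor)\le T'$. Since $\log(4T')\lesssim\log n$ and
$$T'D\lesssim\min\{n(pS)^2,\ TpS,\ T^{3/2}\},$$
we obtain $\varepsilon\gtrsim\rho(n,T,pS)/(\log n)^{1/4}$.

The term $n^{-1/2}$ is the standard two-point bound. Let $\mathbb P$ be uniform on $\{e_1,-e_1\}$. Let $\mathbb Q$ either equal $\mathbb P$ or have masses $\frac12\pm c/\sqrt n$. The two sample laws have relative entropy $O(c^2)$, so for small $c$ no test distinguishes them with both errors at most $1/3$. The second choice has MMD at least $c/\sqrt n$. ∎

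### G Proofs of Cors. 1 and 2

**Proof of Cor. 1.** We simulate the one-pass algorithm tuned for memory $pS$, recording Gram matrices and the positions of survivors as scalars.

The initial levels, those with $\ell_r\le S$, have buffers of total size $O(S)$. They run together in one pass.

Each remaining level takes $\lceil\ell_r/S\rceil\le2\ell_r/S$ passes. In the $i$th of these, we hold the $i$th group of $S$ vectors of each block. We compare them with one another and with the later vectors of that block. The blocks of a level occupy disjoint stretches of the stream, so one pass serves all blocks in all epochs.

The products in step 2 of Alg. 1 take $\lceil m/S\rceil$ further passes in the same way. Since $\sum_r\ell_r\lesssim m\le pS$, the total is $O(p)$. ∎

**Proof of Cor. 2.** In stage $j\ge1$, put $\varepsilon_j=2^{-j}$. With $T$ unrestricted, Thm. 1 gives root mean squared error at most $\varepsilon_j/4$ from $n_j=\lceil C(\varepsilon_j^{-2}+\varepsilon_j^{-4}S^{-2})\rceil$ pairs. Run this estimator $g_j=\lceil\log_2(32j^2/\delta)\rceil$ times on fresh data. Reject if more than half of the estimates exceed $\varepsilon_j$.

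If $\mathbb P=\mathbb Q$ or $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge2\varepsilon_j$, each estimate falls on the wrong side with probability at most $1/16$. The stage then errs with probability at most $2^{g_j}16^{-g_j/2}\le\delta/(32j^2)$. Summing over $j$ proves the level.

Let $j^*$ be the first stage with $2\varepsilon_{j^*}\le\varepsilon$. From $j^*$ onward, each stage fails to reject with probability at most $1/32$, while $n_{j+1}\le16n_j$. The earlier stage lengths form a geometric sum. The expected stopping time is therefore $O(n_{j^*}g_{j^*})$, as claimed.

For the converse, let $\bar n$ be the worst-case expected stopping time. Stop the test after $n=\lceil3\bar n\rceil+1$ pairs, accepting if it has not rejected. By Markov's inequality, the resulting test detects $\varepsilon$. Thm. 3 gives $n\gtrsim\varepsilon^{-2}$ and $nS^2\log n\gtrsim\varepsilon^{-4}$. Either $n\ge\varepsilon^{-4}$ or $\log n\lesssim\log(4/\varepsilon)$, and the claim follows in both cases. ∎
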